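\documentclass[onecolumn,notitlepage,11pt,tightenlines,nofootinbib]{revtex4-1}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cSo}{\mathcal{S}_{\circ}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
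\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\Large A Short Proof of the Second-Order Asymptotics\\ for Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tomamichel and Tan found the second-order expansion of the maximal code size, at fixed average error, for memoryless classical-quantum channels with an arbitrary input set and a finite-dimensional output. At blocklength $n$ their remainder is $o(\sqrt n)$, and it is $O(\log n)$ if the channel image is finite and the dispersion is positive. We give a short, self-contained proof of both statements. The converse compares each codeword with one of at most $2d^2$ exponential tilts of the optimal output state, where $d$ is the output dimension. The tilts charge the codeword a linear penalty for not being capacity-achieving. This one device replaces nets of states, type counting and the quadratic decay of the Holevo information.
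\end{abstract}

\maketitle

\section{Introduction}

Let $M^*(\cW^n,\eps)$ be the largest number of messages that $n$ uses of a classical-quantum (c-q) channel $\cW$ can carry with average error at most $\eps\in(0,1)$. All outputs in this paper are finite-dimensional. The coding theorem of Holevo~\cite{holevo98} and Schumacher-Westmoreland~\cite{sw97}, combined with the strong converse of Ogawa-Nagaoka~\cite{ogawa99} and Winter~\cite{winter99}, says that $\frac1n\log M^*(\cW^n,\eps)$ tends to the Holevo capacity $\chi$. For classical channels the next term goes back to Strassen~\cite{strassen62}, and was revisited by Hayashi~\cite{hayashi09} and Polyanskiy-Poor-Verd\'u~\cite{ppv10}. Tomamichel and Tan~\cite{tt15} proved its quantum counterpart for arbitrary input sets:
\begin{align}
 \log M^*(\cW^n,\eps)=n\chi+\sqrt{n v_\eps}\,\Phi^{-1}(\eps)+o(\sqrt n). \label{eq:intro}
\end{align}
Here $\Phi$ is the standard normal distribution function and $v_\eps$ is the channel dispersion. They also showed that the remainder is $O(\log n)$ if the channel image is finite and $v_\eps>0$.

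The difficulty lies in the converse. Testing each codeword against $\sigma^{\otimes n}$, where $\sigma$ is the optimal output state, gives the correct first-order term. It may give the wrong dispersion, because it does not force the letters of a codeword to average to $\sigma$. In~\cite{tt15} this is resolved by adding a net of reference states. Codewords are then sorted by their distance from optimality and by their variance, and four cases are distinguished according to $\eps$ and the extreme dispersions. The logarithmic remainder takes a further argument, with one reference state per type and a quadratic bound on the decay of the Holevo information near its maximizers. That bound is delicate even for classical channels: Cao and Tomamichel~\cite{cao22} found and closed gaps in the arguments for it in~\cite{strassen62,ppv10}.

Datta and Leditzky~\cite{dl15} gave another derivation for finite inputs and positive minimal dispersion. Two recent works go well beyond~\eqref{eq:intro}. Baghali Khanian \emph{et al.}~\cite{khanian26} recover it from a joint source-channel coding theorem and determine the logarithmic term for large classes of channels. They use types for finite inputs, a net for general inputs, and a quadratic decay estimate. Song and Fang~\cite{song26} allow entangled codewords for several classes of quantum channels, by a Gaussian replacement argument with a reference state common to all messages. Our purpose is to give a simpler proof of the original theorem, with both of its remainder estimates.

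\subsection{Main Contributions}

\begin{enumerate}
\item We prove the converse with at most $2d^2$ reference operators, $\exp(\log\sigma+KA/\sqrt n)^{\otimes n}$, where $K$ is a constant and $A$ runs through a fixed set of directions. Tilting changes the relative entropy by an exactly linear term. At a total cost of $O(1)$, each codeword is thereby charged a penalty $K\sqrt n\,\delta$, where $\delta$ measures its failure to be capacity-achieving. All codewords are treated alike, and no net, type counting or quadratic decay estimate is needed.

\item Both remainder estimates follow from the same inequality,~\eqref{eq:final} below. In general, compactness shows that a large penalty enforces the constraint $\delta=0$ approximately. For a finite image with $v_\eps>0$, a check at finitely many vertices shows that it does so exactly.

\item We use the normal approximation in a form that is uniform in the variance, so zero dispersion and codewords of small variance need no separate treatment.
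\end{enumerate}

The other ingredients are known. The formulation in terms of the channel image and the reduction to a finite ensemble are from~\cite{tt15}. The two testing bounds are due to Li~\cite{li14} and to Jak\v{s}i\'c \emph{et al.}~\cite{jops12}, and the decoding bound to Cheng~\cite{cheng23} (see also~\cite{beigi14}). Mixtures of reference distributions are standard in converses~\cite{hayashi09}. The closest precedents for our choice that we know are the classical third-order analyses~\cite{tt13,moulin17}, which perturb the optimal output distribution at scale $n^{-1/2}$; the former uses a weighted lattice whose size grows with $n$. Our Lemma~\ref{lm:penalty} is an elementary instance of the exact penalty method~\cite{zangwill67} and of Hoffman's error bound~\cite{hoffman52}.

We prove all the ingredients that we use, except for the following textbook facts: positivity and lower semicontinuity of the relative entropy, weak compactness of the probability measures on a compact set, Carath\'eodory's theorem, and the Chebyshev and Berry-Esseen inequalities.

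\section{Preliminaries}

Let $\cS$ be the set of states on a Hilbert space of finite dimension $d$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. Logarithms are natural. Throughout, $\eps\in(0,1)$ is fixed and
\begin{align}
 z:=\Phi^{-1}(\eps).
\end{align}

\subsection{Channels and Codes}

A c-q channel is a map $\cW:\cX\to\cS$ on an arbitrary nonempty set $\cX$. Its $n$-fold repetition $\cW^n$ sends $(x_1,\dots,x_n)$ to $\cW(x_1)\otimes\dots\otimes\cW(x_n)$. A code of size $M$ consists of $M$ inputs, with outputs $\omega_1,\dots,\omega_M$, and operators $Q_m\ge0$ with $\sum_mQ_m=\id$. Its average error is $1-\frac1M\sum_m\tr(\omega_mQ_m)$. The largest size of a code for $\cW^n$ with average error at most $\eps$ is $M^*(\cW^n,\eps)$.

\subsection{Information Quantities}

The entropy is $H(\rho):=-\tr(\rho\log\rho)$. The relative entropy is $D(\rho\|\tau):=\tr(\rho(\log\rho-\log\tau))$, or $+\infty$ if the support of $\rho$ is not contained in that of $\tau$. On pairs of states it is lower semicontinuous and nonnegative, and it vanishes only if $\rho=\tau$. For $\tau>0$, \emph{not necessarily normalized}, the relative entropy variance~\cite{li14,th13} is
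\begin{align}
 V(\rho\|\tau):=\big\|\big(\log\rho-\log\tau-D(\rho\|\tau)\,\id\big)\sqrt\rho\,\big\|_2^2 . \label{eq:V}
\end{align}
For fixed $\tau>0$ both $D$ and $V$ are continuous in $\rho$, since $\sqrt x\log x$ extends continuously to $x=0$.

Write $\rho=\sum_ar_a\proj{\phi_a}$ and $\tau=\sum_bs_b\proj{\psi_b}>0$ in orthonormal eigenbases. The Nussbaum-Szko\l{}a log-likelihood ratio~\cite{ns09} is the random variable
\begin{align}
 Z(\rho,\tau):=\log r_a-\log s_b,\qquad\text{where $(a,b)$ has probability } r_a|\langle\phi_a|\psi_b\rangle|^2 .
\end{align}
Its law depends only on the spectral projections and eigenvalues. Expanding in the two bases shows that its mean is $D(\rho\|\tau)$ and its variance is $V(\rho\|\tau)$. Taking product bases shows that $Z(\bigotimes_i\rho_i,\tau^{\otimes n})$ is a sum of independent variables $Z(\rho_i,\tau)$.

Let $\Lambda$ be a logistic random variable, $\Pr[\Lambda\le x]=(1+e^{-x})^{-1}$, independent of everything else. It has mean zero and finite moments. The next lemma reduces quantum tests to the law of $Z$.

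\begin{lemma}\label{lm:test}
Let $\rho$ be a state, let $\tau>0$ and $\gamma\in\mathbb R$, and put $Z=Z(\rho,\tau)$.
\begin{enumerate}
\item \textnormal{\cite{li14}} There is a projector $T$ with $1-\tr(\rho T)\le\Pr[Z<\gamma]$ and $\tr(\tau T)\le e^{-\gamma}$.
\item \textnormal{\cite[Prop.~3.2]{jops12}} Every $0\le Q\le\id$ satisfies $1-\tr(\rho Q)+e^\gamma\tr(\tau Q)\ge\Pr[Z+\Lambda\le\gamma]$.
\end{enumerate}
\end{lemma}

For a real random variable $S$, let $\sd(S)$ be its standard deviation. For $p\in(0,1)$, let $q_p(S):=\min\{x:\Pr[S\le x]\ge p\}$ be its $p$-quantile, so that
\begin{align}
 \Pr[S<q_p(S)]\le p\le\Pr[S\le q_p(S)]. \label{eq:quantile}
\end{align}
The following normal approximation needs no lower bound on the variance.

\begin{lemma}\label{lm:normal}
Let $S$ be a sum of at most $n+1$ independent variables $X_i$ with $\Exp|X_i-\Exp X_i|^3\le L$, and let $|p-\eps|\le n^{-1/2}$. Then, for $n\ge n_0(\eps)$,
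\begin{align}
 q_p(S)=\Exp S+z\sd(S)+O(n^{1/3}).
\end{align}
If in addition $\Exp|X_i-\Exp X_i|^3\le L\Var X_i$ for all $i$, the error term is $O(1)$. The implied constants depend only on $\eps$ and $L$.
\end{lemma}

Uniformly bounded variables satisfy both moment conditions for a suitable $L$, and so does $\Lambda$. The two lemmas are proved in Appendices~\ref{app:test} and~\ref{app:normal}.

\section{Main Results}

\subsection{Divergence Radius and Dispersion}

Let $\cSo\subseteq\cS$ be nonempty and closed. Let $\cP$ be the set of Borel probability measures on $\cSo$, which is compact in the weak topology. For $P\in\cP$ and $\tau\in\cS$ put
\begin{align}
 \rho_P:=\int\rho\,\diff P(\rho),\qquad D(P|\tau):=\int D(\rho\|\tau)\,\diff P(\rho).
\end{align}
The \emph{divergence radius} of $\cSo$ is $\chi:=\inf_{\tau\in\cS}\sup_{\rho\in\cSo}D(\rho\|\tau)$. We need the following known facts~\cite{opw97,sw01,tt15}, which we prove in Section~\ref{sec:radius}.

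\begin{proposition}\label{pr:radius}
The infimum defining $\chi$ is finite and is attained at a unique state $\sigma$, the divergence center. The set
\begin{align}
 \Pi:=\{P\in\cP:\ \rho_P=\sigma\ \text{ and }\ D(P|\sigma)=\chi\}
\end{align}
is nonempty and compact.
\end{proposition}

In particular, $D(\rho\|\sigma)\le\chi$ on $\cSo$. Hence $D(P|\sigma)=\chi$ holds exactly when $P$ is concentrated on $\Gamma:=\{\rho\in\cSo:D(\rho\|\sigma)=\chi\}$, and $\Pi$ is the set of peripheral decompositions of~\cite{tt15}. It also follows that every state in $\cSo$ is supported within the support of $\sigma$. We restrict the Hilbert space to this support, so that $\sigma>0$, and define
\begin{align}
 V(P):=\int V(\rho\|\sigma)\,\diff P(\rho),\qquad
 v_\eps:=\begin{cases}\min_{P\in\Pi}V(P)&\text{if }\eps\le\frac12,\\[2pt] \max_{P\in\Pi}V(P)&\text{if }\eps>\frac12.\end{cases}
\end{align}
In both cases
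\begin{align}
 z\sqrt{v_\eps}=\max_{P\in\Pi}z\sqrt{V(P)} . \label{eq:veps}
\end{align}

\subsection{The Second-Order Expansion}

\begin{theorem}[{cf.~\cite[Thm.~4]{tt15}}]\label{th:main}
Let $\eps\in(0,1)$ and let $\cW$ be a c-q channel with an arbitrary input set and a finite-dimensional output. Define $\chi$ and $v_\eps$ from the closure $\cSo=\overline{\im(\cW)}$ of its image. Then
\begin{align}
 \log M^*(\cW^n,\eps)=n\chi+\sqrt{nv_\eps}\,\Phi^{-1}(\eps)+R_n,\qquad R_n=o(\sqrt n). \label{eq:main}
\end{align}
If $\cSo$ is finite and $v_\eps>0$, then $|R_n|\le\frac12\log n+O(1)$.
\end{theorem}

\begin{remark}
The second assertion is stated in~\cite{tt15} as $R_n=O(\log n)$. The explicit coefficient is a by-product of the proof; see~\cite{tt13,khanian26} for earlier results on it. Neither hypothesis of that assertion can simply be dropped. For zero dispersion see~\cite[Thm.~51]{polyanskiy10}, and for infinite images see~\cite[App.~A]{song26}.
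\end{remark}

\paragraph*{Outline of the direct part.}
We draw a random code from a finitely supported $P\in\Pi$ with $V(P)=v_\eps$ and decode it with the pretty good measurement.

\paragraph*{Outline of the converse part.}
Replace $\log\sigma$ by $\log\sigma+tA$, where $\tr(\sigma A)=0$ and $t=K/\sqrt n$. For a codeword with empirical distribution $P$, this lowers the mean of the log-likelihood ratio by exactly $K\sqrt n\tr(\rho_PA)$. The standard deviation and the logarithm of the normalization change only by $O(1)$. Choosing the best direction $A$ for each codeword yields a penalized version of the maximization in~\eqref{eq:veps}.

\subsection{Image-Additive Channels and Separable Inputs}

A quantum channel $\cW$ is \emph{image-additive} if, for every $n$, each output of $\cW^{\otimes n}$ is a convex combination of products of states in $\im(\cW)$. The extensions in~\cite[Cors.~6 and~7]{tt15} follow at once.

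\begin{corollary}
Let $\cW$ be a quantum channel with a finite-dimensional output. The expansion~\eqref{eq:main} holds for codes with separable input states. If $\cW$ is image-additive, it holds for codes with arbitrary input states.
\end{corollary}

\begin{proof}
In both cases each output $\omega_m$ is a mixture of products of states in $\im(\cW)$. Since $\tr(\omega_mQ_m)$ is linear in $\omega_m$, one of these products does at least as well as $\omega_m$. The maximal code size is therefore that of the c-q channel whose letters are the input states of $\cW$.
\end{proof}

\section{Proofs: The Divergence Center}\label{sec:radius}

\begin{proof}[Proof of Proposition~\ref{pr:radius}]
The Holevo information $I(P):=H(\rho_P)-\int H(\rho)\,\diff P(\rho)$ is continuous on $\cP$. Since $-\tr(\rho\log\tau)$ is affine in $\rho$, every state $\tau$ satisfies
\begin{align}
 D(P|\tau)=I(P)+D(\rho_P\|\tau). \label{eq:donald}
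\end{align}
Let $P_0$ maximize $I$, and put $C:=I(P_0)$ and $\sigma:=\rho_{P_0}$. Given $\rho\in\cSo$ and $\lambda\in(0,1)$, mix $P_0$ with the point mass at $\rho$, using weights $1-\lambda$ and $\lambda$. The resulting measure $P_\lambda$ has average $\sigma_\lambda=(1-\lambda)\sigma+\lambda\rho$. Using~\eqref{eq:donald} twice,
\begin{align}
 C\ge I(P_\lambda)=(1-\lambda)D(P_0|\sigma_\lambda)+\lambda D(\rho\|\sigma_\lambda)\ge(1-\lambda)C+\lambda D(\rho\|\sigma_\lambda).
\end{align}
Thus $D(\rho\|\sigma_\lambda)\le C$, and lower semicontinuity gives $D(\rho\|\sigma)\le C$ as $\lambda\to0$. On the other hand, every state $\tau$ satisfies
\begin{align}
 \sup_{\rho\in\cSo}D(\rho\|\tau)\ge D(P_0|\tau)=C+D(\sigma\|\tau).
\end{align}
So $\chi=C$, and $\sigma$ is the only minimizer. Finally, $I(P)=D(P|\sigma)-D(\rho_P\|\sigma)$ equals $\chi$ exactly when $P\in\Pi$. Hence $\Pi$ is the set of maximizers of $I$, which is nonempty and compact.
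\end{proof}

\section{Proofs: The Second-Order Expansion}

Throughout this section $n$ is sufficiently large and $\mu:=n^{-1/2}$.

\subsection{Direct Part of Theorem~\ref{th:main}}\label{sec:direct}

We show that $R_n\ge-\frac12\log n-O(1)$ for every channel in the theorem. The decoder is given by the following form of Cheng's bound~\cite{cheng23}.

\begin{lemma}\label{lm:pgm}
For any states $\omega_1,\dots,\omega_M$ and projectors $T_1,\dots,T_M$, there is a measurement $\{Q_m\}$ with
\begin{align}
 \tr(\omega_mQ_m)\ge\tr(\omega_mT_m)-\sum_{k\ne m}\tr(\omega_kT_m)\qquad\text{for all }m.
\end{align}
\end{lemma}

\begin{proof}
Let $G=\sum_k\omega_k$ and $Q_m=G^{-1/2}\omega_mG^{-1/2}$, with inverses taken on the support of $G$. Add the projector onto the kernel of $G$ to $Q_1$. Apply $\tr X^2\ge2\tr(XY)-\tr Y^2$ to the Hermitian operators $X=G^{-1/4}\omega_mG^{-1/4}$ and $Y=G^{1/4}T_mG^{1/4}$. This gives
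\begin{align}
 \tr(\omega_mQ_m)\ge2\tr(\omega_mT_m)-\tr\big(G^{1/2}T_mG^{1/2}\,T_m\big)\ge2\tr(\omega_mT_m)-\tr(GT_m),
\end{align}
where the last step uses $G^{1/2}T_mG^{1/2}\ge0$ and $T_m\le\id$.
\end{proof}

Choose $P\in\Pi$ with $V(P)=v_\eps$. The point $(\sigma,v_\eps)$ is an average over the compact set $\{(\rho,V(\rho\|\sigma)):\rho\in\Gamma\}$. By Carath\'eodory's theorem we may therefore take $P$ to have finite support in $\Gamma$.

Draw $\omega_1,\dots,\omega_M$ independently, each a tensor product of $n$ independent samples from $P$. Then $\Exp\omega_m=\sigma^{\otimes n}$. Let $S$ be the variable $Z(\omega_1,\sigma^{\otimes n})$, including the randomness of $\omega_1$. It is a sum of $n$ i.i.d.\ bounded variables. Each has conditional mean $\chi$ given its letter, and so has mean $\chi$ and variance $V(P)=v_\eps$. By Lemma~\ref{lm:normal},
\begin{align}
 \gamma:=q_{\eps-\mu}(S)=n\chi+z\sqrt{nv_\eps}+O(1).
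\end{align}
Take $M=\lceil\mu e^\gamma\rceil$, and let $T_m$ be the projector that Lemma~\ref{lm:test} provides for $(\omega_m,\sigma^{\otimes n},\gamma)$. It is independent of $\omega_k$ for $k\ne m$, so $\Exp\tr(\omega_kT_m)\le e^{-\gamma}$. By Lemma~\ref{lm:pgm} and~\eqref{eq:quantile}, the expected average error is at most
\begin{align}
 \Pr[S<\gamma]+(M-1)e^{-\gamma}<(\eps-\mu)+\mu=\eps .
\end{align}
Some code with letters in $\cSo$ thus has error strictly below $\eps$. This stays true when its finitely many letters are replaced by sufficiently close states in $\im(\cW)$. Hence $\log M^*(\cW^n,\eps)\ge\gamma-\frac12\log n$. \qed

\subsection{A One-Shot Converse}

The following version of the meta-converse~\cite{ppv10} lets each message choose its reference operator.

\begin{proposition}\label{pr:oneshot}
Consider a code with outputs $\omega_1,\dots,\omega_M$ and average error at most $\eps$, and let $0<\mu<1-\eps$. Let $\cT$ be a finite set of positive definite operators, and pick any $\tau_1,\dots,\tau_M\in\cT$. Then
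\begin{align}
 \log M\le\max_m\,q_{\eps+\mu}\big(Z(\omega_m,\tau_m)+\Lambda\big)+\log\frac1\mu+\log\sum_{\tau\in\cT}\tr\tau .
\end{align}
\end{proposition}

\begin{proof}
Let $\gamma$ be the maximum on the right. Part~2 of Lemma~\ref{lm:test} and~\eqref{eq:quantile} give
\begin{align}
 \eps+\mu\le1-\tr(\omega_mQ_m)+e^\gamma\sum_{\tau\in\cT}\tr(\tau Q_m)\qquad\text{for all }m.
\end{align}
Averaging over $m$ and using $\sum_mQ_m=\id$, we get $\mu\le e^\gamma M^{-1}\sum_{\tau\in\cT}\tr\tau$.
\end{proof}

\subsection{The Penalty}

Fix a basis $B_1,\dots,B_{d^2}$ of the Hermitian operators with $\|B_k\|\le\frac12$, and let
\begin{align}
 \cA:=\big\{\pm\big(B_k-\tr(\sigma B_k)\,\id\big):\ 1\le k\le d^2\big\}.
\end{align}
Every $A\in\cA$ has $\|A\|\le1$ and $\tr(\sigma A)=0$. Define a continuous function on $\cP$ by
\begin{align}
 \delta(P):=\big(\chi-D(P|\sigma)\big)+\max_{A\in\cA}\tr(\rho_PA). \label{eq:delta}
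\end{align}
The first term is nonnegative, and the second equals $\max_k|\tr((\rho_P-\sigma)B_k)|$. Hence $\delta\ge0$, and $\delta$ vanishes exactly on $\Pi$.

\begin{lemma}\label{lm:penalty}
For every $\eta>0$ there is a constant $K>0$ such that
\begin{align}
 z\sqrt{V(P)}-K\delta(P)\le z\sqrt{v_\eps}+\eta\qquad\text{for all }P\in\cP. \label{eq:penalty}
\end{align}
If $\cSo$ is finite and $v_\eps>0$, the same holds with $\eta=0$.
\end{lemma}

\begin{proof}
Only measures with $z\sqrt{V(P)}\ge z\sqrt{v_\eps}+\eta$ need attention. They form a compact set, which is disjoint from $\Pi$ by~\eqref{eq:veps}. On this set $\delta$ is bounded away from zero and $V$ is bounded, so any large $K$ works.

If $\cSo$ is finite, then $\cP$ is a simplex. For each $A\in\cA$, the measures for which $A$ attains the maximum in~\eqref{eq:delta} form a polytope on which $\delta$ is affine. These polytopes cover $\cP$. The affine function $g(P):=z(V(P)-v_\eps)$ is nonpositive wherever $\delta$ vanishes. So there is a $c>0$ with $g\le c\delta$ at the finitely many vertices of these polytopes. By taking convex combinations, $g\le c\delta$ on all of $\cP$. For $v_\eps>0$ it follows that
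\begin{equation*}
 z\sqrt{V(P)}-z\sqrt{v_\eps}=\frac{g(P)}{\sqrt{V(P)}+\sqrt{v_\eps}}\le\frac{c}{\sqrt{v_\eps}}\,\delta(P).\qedhere
\end{equation*}
\end{proof}

\subsection{Converse Part of Theorem~\ref{th:main}}

Fix $\eta\ge0$ and $K>0$ satisfying~\eqref{eq:penalty}. Implied constants below may depend on $\cSo$, $\eps$, $\cA$ and $K$, but not on $n$ or on the code. Let $n\ge K^2$ and put
\begin{align}
 t:=\frac K{\sqrt n}\le1,\qquad\sigma_A:=\exp(\log\sigma+tA),\qquad\cT:=\{\sigma_A^{\otimes n}:A\in\cA\}.
\end{align}
As a function of $t$, the trace of $\sigma_A$ is smooth, with value $1$ and derivative $\tr(\sigma A)=0$ at $t=0$. Therefore
\begin{align}
 \sum_{\tau\in\cT}\tr\tau\le2d^2\big(1+O(t^2)\big)^n=O(1). \label{eq:norm}
\end{align}

Consider a codeword with output $\omega=\rho_1\otimes\dots\otimes\rho_n$, and let $P\in\cP$ be the empirical distribution of $\rho_1,\dots,\rho_n$. Assign to it the operator $\sigma_A^{\otimes n}$, where $A$ attains the maximum in~\eqref{eq:delta}. We estimate the quantile of
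\begin{align}
 S:=Z(\omega,\sigma_A^{\otimes n})+\Lambda=\sum_{i=1}^nZ(\rho_i,\sigma_A)+\Lambda .
\end{align}

\paragraph*{Mean.}
We have $D(\rho\|\sigma_A)=D(\rho\|\sigma)-t\tr(\rho A)$ for every state $\rho$. Since $t\le1$ and $D(P|\sigma)\le\chi$,
\begin{align}
 \Exp S=nD(P|\sigma)-nt\tr(\rho_PA)\le n\chi-nt\,\delta(P)=n\chi-K\sqrt n\,\delta(P). \label{eq:mean}
\end{align}

\paragraph*{Standard deviation.}
Replacing $\sigma$ by $\sigma_A$ changes the operator inside the norm in~\eqref{eq:V} by $-t(A-\tr(\rho A)\,\id)\sqrt\rho$, whose Hilbert-Schmidt norm is at most $t$. So $\sqrt{V(\rho_i\|\sigma_A)}$ and $\sqrt{V(\rho_i\|\sigma)}$ differ by at most $t$. The triangle inequality in $\mathbb R^{n+1}$ gives
\begin{align}
 \big|\sd(S)-\sqrt{nV(P)}\big|\le t\sqrt n+\sd(\Lambda)=O(1). \label{eq:sd}
\end{align}

\paragraph*{Third moments.}
We have $|Z(\rho_i,\sigma_A)|\le|\log r_a|+\|\log\sigma\|+1$, where the $r_a$ are the eigenvalues of $\rho_i$ and the index $a$ has probability $r_a$. Since $r|\log r|^3$ is bounded on $(0,1]$, the third absolute moments are uniformly bounded. If $\cSo$ is finite, only finitely many nonzero $r_a$ occur, and the variables themselves are uniformly bounded. Thus Lemma~\ref{lm:normal} applies to $S$ with error $O(\kappa_n)$, where $\kappa_n=1$ if $\cSo$ is finite and $\kappa_n=n^{1/3}$ otherwise.

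\paragraph*{Conclusion.}
Lemma~\ref{lm:normal}, together with~\eqref{eq:mean} and~\eqref{eq:sd}, gives
\begin{align}
 q_{\eps+\mu}(S)\le n\chi+\sqrt n\,\Big(z\sqrt{V(P)}-K\delta(P)\Big)+O(\kappa_n).
\end{align}
By~\eqref{eq:penalty}, the bracket is at most $z\sqrt{v_\eps}+\eta$ for every codeword. Proposition~\ref{pr:oneshot} and~\eqref{eq:norm} now yield
\begin{align}
 R_n\le\eta\sqrt n+\tfrac12\log n+O(\kappa_n). \label{eq:final}
\end{align}
Lemma~\ref{lm:penalty} allows every $\eta>0$, so $\limsup_nR_n/\sqrt n\le0$. If $\cSo$ is finite and $v_\eps>0$, it allows $\eta=0$, and then $R_n\le\frac12\log n+O(1)$. With Section~\ref{sec:direct}, this proves Theorem~\ref{th:main}. \qed

\appendix

\section{Proof of Lemma~\ref{lm:test}}\label{app:test}

The first argument is Li's~\cite{li14}. The second is the argument of~\cite{ns09} with a weighted Cauchy-Schwarz inequality; see also~\cite[Lem.~A.1]{limits26} and~\cite{lvk26}. A logistic variable also appears in~\cite{khanian26}.

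\begin{proof}[Proof of Part 1]
Order the eigenvalues of $\rho$ so that $r_1\le r_2\le\cdots$. Let $E_a$ project onto the span of those $\psi_b$ with $s_b\le e^{-\gamma}r_a$, so that $E_1\le E_2\le\cdots$. Let $T$ project onto the span of all the vectors $E_a\phi_a$. Since $T\phi_a$ is the point of this span closest to $\phi_a$,
\begin{align}
 1-\tr(\rho T)=\sum_ar_a\|\phi_a-T\phi_a\|^2\le\sum_ar_a\|\phi_a-E_a\phi_a\|^2=\Pr[Z<\gamma].
\end{align}
Now apply the Gram-Schmidt procedure to $E_1\phi_1,E_2\phi_2,\dots$ in this order. Step $a$ produces at most one unit vector $u_a$. It lies in the range of $E_a$, so $\langle u_a|\tau|u_a\rangle\le e^{-\gamma}r_a$. Summing over $a$ gives $\tr(\tau T)\le e^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Part 2]
Put $x_{ab}=\langle\phi_a|(\id-Q)|\psi_b\rangle$ and $y_{ab}=\langle\phi_a|Q|\psi_b\rangle$, so that $x_{ab}+y_{ab}=\langle\phi_a|\psi_b\rangle$. We use $Q\ge Q^2$ and $\id-Q\ge(\id-Q)^2$, followed by the Cauchy-Schwarz inequality in the form $u|x|^2+v|y|^2\ge\frac{uv}{u+v}|x+y|^2$ for $u\ge0$ and $v>0$:
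\begin{align}
 1-\tr(\rho Q)+e^\gamma\tr(\tau Q)&\ge\sum_{a,b}\Big(r_a|x_{ab}|^2+e^\gamma s_b|y_{ab}|^2\Big)\nonumber\\
 &\ge\sum_{a,b}\frac{r_a|\langle\phi_a|\psi_b\rangle|^2}{1+e^{-\gamma}r_a/s_b}=\Exp\frac1{1+e^{Z-\gamma}} .
\end{align}
The last expression is $\Pr[\Lambda\le\gamma-Z]$.
\end{proof}

\section{Proof of Lemma~\ref{lm:normal}}\label{app:normal}

\begin{proof}
Put $w:=\sd(S)$ and $\theta:=\sum_i\Exp|X_i-\Exp X_i|^3$. Then $w=O(\sqrt n)$ and $\theta=O(n)$. If $w=0$, then $q_p(S)=\Exp S$ and we are done. Otherwise write $q_p(S)=\Exp S+wx$.

Let $\alpha:=\frac12\min\{\eps,1-\eps\}$ and $n\ge\alpha^{-2}$, so that $p\in[\alpha,1-\alpha]$. By~\eqref{eq:quantile}, each of the events $S\le q_p(S)$ and $S\ge q_p(S)$ has probability at least $\alpha$. Chebyshev's inequality therefore gives $|x|\le\alpha^{-1/2}$.

The Berry-Esseen theorem~\cite[Sec.~XVI.5]{feller71} states that
\begin{align}
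 \sup_{y\in\mathbb R}\big|\Pr[S\le\Exp S+wy]-\Phi(y)\big|\le\frac{6\theta}{w^3}.
\end{align}
Taking $y=x$ and $y\uparrow x$, and using~\eqref{eq:quantile}, we get $|\Phi(x)-p|\le\min\{1,6\theta/w^3\}$. Between $x$ and $z$ the derivative of $\Phi$ is bounded below by a positive constant that depends only on $\eps$. Hence
\begin{align}
 w|x-z|=O\big(w\,|\Phi(x)-\eps|\big)=O\big(\min\{w,\theta/w^2\}+1\big).
\end{align}
The minimum is at most $w^{2/3}(\theta/w^2)^{1/3}=\theta^{1/3}=O(n^{1/3})$. Under the additional hypothesis it is at most $\theta/w^2\le L$.
\end{proof}

\end{document}
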